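# A SHORT PROOF OF THE ERROR BOUNDS FOR LOGMOID-1 QUASI-INTERPOLATION OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *LAU: A novel two-parameter learnable Logmoid Activation Unit* states two error bounds for quasi-interpolation operators built from $x\ln(1+\mathrm{sigmoid}(x))$, one on $[-1,1]$ and one on $\mathbb R$. This note proves both by one short argument, for the kernel divided pointwise by the sum of its integer translates. The argument uses one second derivative, a telescoping sum and a geometric series. On $[-1,1]$ it replaces the constant $4/e$ by a term that is at most $1$ and is exponentially small at interior points. We also show that the normalizing sum is not constant. If it is frozen at one of its values, the original bound on $[-1,1]$ still holds, while the bound on $\mathbb R$ fails.

## 1 INTRODUCTION

An activation function can be turned into an approximation scheme by forming a bell-shaped kernel from its differences and averaging samples against that kernel. For a monotonic sigmoid, first differences are nonnegative and their translates have a constant sum, so the error is easy to estimate.

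Nonmonotonic activations are less convenient. The LAU paper (Anonymous) works with Logmoid-1,

$$g(x)=x\ln(1+\sigma(x)),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}$$

The second difference of $g$ changes sign, so the kernel is assembled from four pieces joined at numerically located extreme points. Theorem 1 of that paper bounds the approximation error on $[-1,1]$ by

$$w(f,n^{-\alpha})+\Big(8e^{-\frac12n^{1-\alpha}}+\frac4e\Big)\|f\|_\infty, \tag{2}$$

where $w$ is the modulus of continuity. Its Theorem 2 gives the same bound on $\mathbb R$ without the term $4/e$.

This note shows that the shape of the kernel is almost irrelevant to these bounds. Its contributions are the following.

1. With the pointwise normalization, both theorems follow from a single estimate, for every $n\ge1$ and with no loss in the constants. The proof locates no extreme point and uses no upper estimate of the kernel on $[-4,4]$.
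2. The same proof replaces $4/e$ by $\min\{1,8e^{-n(1-|x|)/2}\}$. This gives convergence inside the interval, which (2) does not.
3. If the normalizing sum is replaced by a constant in its range, (2) remains true and the bound on $\mathbb R$ becomes false.

Section 2 discusses earlier work, and Section 3 estimates $g''$. Section 4 states the theorems, Section 5 treats constant normalizations, and Section 6 concludes. Section 3 and Appendix A together form the whole proof of the two theorems.

## 2 RELATED WORKS

**Logmoid-1**– The function (1) is the Logish activation of Zhu et al. (2021). The kernel, the operators and the two bounds are due to the LAU paper. That paper introduces an exponential comparison function $\Gamma$ on the whole line and defers the proofs to two appendices. The appendices were absent from the copy available for this note, so no line-by-line comparison with them is claimed. We know of no other proof of these bounds, and we use no result of that paper.

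**Neural network operators**– Operators with bell-shaped kernels go back to Cardaliaguet & Euvrard (1992). Rates in terms of $w$ were given by Anastassiou (1997) and, for the logistic kernel, by Chen & Cao (2009). Division by a sum of translates is standard; see Costarelli & Spigler (2013).

**The standard argument**– Our closest model is Anastassiou (2014, Theorems 1, 3 and 13), which treats the error function. It sums the kernel by telescoping, bounds the tail by the mean value theorem, and separates near nodes from far ones. We borrow all three ideas.

Applied directly here, that scheme needs the kernel mass beyond distance $r$ to be at most $4e^{-r/2}$. This requirement is nontrivial from $r=2\ln4\approx2.77$ on, so it involves all four pieces of the kernel. We add a second threshold at $2r$, using the classical inequality $w(f,2\delta)\le2w(f,\delta)$. Then only the two outer pieces need an upper bound.

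## 3 THE LOGMOID-1 ACTIVATION FUNCTION

This section collects what is needed about $g$. Put

$$D(u)=e^{-u}(1+e^u)(1+2e^u)=3+2e^u+e^{-u},\qquad q(u)=\frac{D'(u)}{D(u)}=\sigma(u)+\sigma(u+\ln2)-1 .$$

The function $q$ is increasing and $|q|<1$. The derivative of $\ln(1+\sigma(u))=\ln(1+2e^u)-\ln(1+e^u)$ is $1/D(u)$. Hence

$$g'(u)=\ln(1+\sigma(u))+\frac u{D(u)},\qquad g''(u)=\frac{2-uq(u)}{D(u)}. \tag{3}$$

In particular, $g'(-\infty)=0$ and $g'(+\infty)=\ln2$.

**Sign**– We have $\ln12<2.5$, $q(\ln12)=\frac{287}{325}>\frac45$ and $q(-\ln12)=-\frac{71}{91}<-\frac34$. So $uq(u)>2$ when $u\ge2.5$ or $u\le-2.7$, that is,

$$g''<0\quad\text{on }(-\infty,-2.7]\cup[2.5,\infty). \tag{4}$$

**Size**– Write $s_+=\max\{s,0\}$. By (3), $-g''(u)\le(|u|-2)_+/D(u)$. Here $D(u)\ge e^{|u|}$ for all $u$, and $D(u)\ge2e^{|u|}$ for $u\ge0$. The inequality $s_+\le e^{s-1}$ with $s=|u|-2$, together with $e^3>20$, gives

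$$g''>-\tfrac1{20}\ \text{ on }\mathbb R,\qquad g''>-\tfrac1{40}\ \text{ on }[-2,\infty). \tag{5}$$

The same inequality with $s=(|u|-2)/2$ gives

$$-g''(u)\le2e^{-2-|u|/2}\qquad(u\in\mathbb R). \tag{6}$$

## 4 APPROXIMATING CONTINUOUS FUNCTIONS WITH LOGMOID-1

**Bell-shaped functions**– Let $\psi(y)=g(y+1)-2g(y)+g(y-1)$. The kernel of the LAU paper is

$$\Psi(y)=\begin{cases}-\lambda\psi(y),&y\le T_2,\\ \lambda(\psi(y)+2|Y_2|),&T_2<y<T_0,\\ \psi(y)+2|Y_1|,&T_0\le y<T_1,\\ -\psi(y),&y\ge T_1,\end{cases} \tag{7}$$

with $\lambda=0.934$, $T_0=-0.2536$, $T_1=3.5025$, $T_2=-3.7326$, $Y_1=-0.0181$ and $Y_2=-0.0307$. The rounding of these numbers does not affect Theorems 1 and 2, whose proof uses only

$$0.9\le\lambda\le1,\quad |T_0|\le1,\quad 3.5\le T_1\le4,\quad -4\le T_2\le-3.7,\quad 2|Y_1|\ge\tfrac1{40},\quad 2|Y_2|\ge\tfrac1{20}. \tag{8}$$

The normalized kernel is

$$\Phi(t)=\frac{\Psi(t)}{\xi(t)},\qquad \xi(t)=\sum_{k\in\mathbb Z}\Psi(t-k). \tag{9}$$

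Appendix A shows that the series converges and has a positive sum. The LAU paper defines $\xi$ by this same sum but does not display its argument. Section 5 explains why the argument has to be kept.

**Approximation errors**– For a bounded function $f$ on an interval, let $w(f,\delta)$ be the supremum of $|f(x)-f(x')|$ over points of that interval with $|x-x'|\le\delta$. For an integer $n\ge1$ and the kernel (9), set

$$G_n(f,x)=\sum_{k=-n}^nf\Big(\frac kn\Big)\Phi(nx-k),\qquad \overline G_n(f,x)=\sum_{k\in\mathbb Z}f\Big(\frac kn\Big)\Phi(nx-k).$$

These are the operators $G_{Logmoid-1}$ and $\overline G_{Logmoid-1}$ of the LAU paper.

**Theorem 1** *Let $f\in C[-1,1]$, $x\in[-1,1]$, $n\ge1$ and $0<\alpha\le1$. Then*

$$|f(x)-G_n(f,x)|\le w(f,n^{-\alpha})+\Big(8e^{-\frac12n^{1-\alpha}}+\min\big\{1,\,8e^{-\frac12n(1-|x|)}\big\}\Big)\|f\|_\infty .$$

Since $1<4/e$, this implies (2). Taking $\alpha<1$ also shows that $G_n(f,\cdot)\to f$ uniformly on compact subsets of $(-1,1)$.

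**Theorem 2** *Let $f$ be bounded and continuous on $\mathbb R$, and let $x\in\mathbb R$, $n\ge1$ and $0<\alpha\le1$. Then*

$$|f(x)-\overline G_n(f,x)|\le w(f,n^{-\alpha})+8e^{-\frac12n^{1-\alpha}}\|f\|_\infty .$$

Appendix A proves the two theorems together.

## 5 CONSTANT NORMALIZATIONS

One might read $\xi$ in the LAU paper as a number, such as $\xi(0)$ or the mean value $\int_{\mathbb R}\Psi$. The next result settles that reading too. It is not used in the proof of Theorems 1 and 2.

**Proposition 3** *Take the numerical constants listed after (7).*

*(i) The function $\xi$ is not constant. If $\Phi$ is replaced by $\Psi/c$ for any constant $c>0$, then for each $\alpha\in(0,1)$ and all large $n$ the inequality of Theorem 2 fails for $f\equiv1$ at some $x$.*

*(ii) If $\Phi$ is replaced by $\Psi/c$ with $\inf\xi\le c\le\sup\xi$, then the bound (2) holds under the hypotheses of Theorem 1.*

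Thus no constant normalization gives the identity $\sum_k\Phi(t-k)=1$ stated in the LAU paper, whereas (9) does. The bound (2) is true under both readings. The proof is in Appendix B.

## 6 CONCLUSIONS

For the pointwise normalized Logmoid-1 kernel, both error bounds rest on three facts. The kernel is nonnegative, its translates sum to more than $0.6$ before normalization, and it decays exponentially outside $[-4,4]$. All three follow from (3). No continuity, monotonicity or extremal property of the kernel is needed.

## APPENDIX A: PROOF OF THEOREMS 1 AND 2

**Lemma** *Fix $t\in\mathbb R$. The numbers $p_k=\Phi(t-k)$ are nonnegative and sum to $1$. Their tails $\tau(r)=\sum_{|t-k|>r}p_k$ satisfy*

$$\tau(r)+\tau(2r)\le8e^{-r/2}\qquad(r\ge0). \tag{10}$$

*Proof.* Let $J=(T_2,T_1)$. By the mean value theorem for second differences, for each $y$ there is a $\theta$ with $|\theta-y|<1$ and $\psi(y)=g''(\theta)$.

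*Positivity.* By (4) and (8), $\psi<0$ outside $J$. By (5), $\psi>-\frac1{20}$ everywhere and $\psi>-\frac1{40}$ on $[T_0,\infty)$. So all four branches of (7) are nonnegative. Moreover $\Psi\ge0.9\,\psi$. This is clear where $\psi\le0$, and the remaining points lie in $J$, where it follows from (7).

*Decay.* Outside $J$, (6) gives $\Psi(y)\le|\psi(y)|\le2e^{-3/2}e^{-|y|/2}$. Summing one geometric series on each side,

$$\sum_{\substack{y\in(t+\mathbb Z)\setminus J\\ |y|\ge r}}|\psi(y)|\le\frac{4e^{-3/2}}{1-e^{-1/2}}\,e^{-r/2}\le2.4\,e^{-r/2}. \tag{11}$$

In particular, the series for $\xi(t)$ converges.

*Total mass.* The sum $\sum_k\psi(t-k)$ telescopes to the difference between the limits of $g(y+1)-g(y)$ at $+\infty$ and $-\infty$. By (3), this difference is $\ln2$. Hence $\xi(t)\ge0.9\ln2>0.6$. Since $\xi$ has period $1$, we have $p_k=\Psi(t-k)/\xi(t)$, and these numbers sum to $1$.

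*Tails.* We always have $\tau\le1$. Since $J\subset[-4,4]$, (11) gives $\tau(r)\le4e^{-r/2}$ for $r\ge4$. Therefore

$$e^{r/2}\big(\tau(r)+\tau(2r)\big)\le\begin{cases}2e<8,&0\le r\le2,\\ e^{r/2}+4e^{-r/2}\le e^2+4e^{-2}<8,&2\le r\le4,\\ 4+4e^{-r/2}<8,&r\ge4.\end{cases}$$

This is (10). ∎

*Proof of the theorems.* Apply the lemma with $t=nx$, and put $r=n^{1-\alpha}$, $w=w(f,r/n)$ and $M=\|f\|_\infty$. Let $K$ be the set of integers $k$ for which $k/n$ lies in the domain of $f$.

For $k\in K$, the difference $|f(x)-f(k/n)|$ is always at most $2M$. It is at most $w$ if $|t-k|\le r$. If $|t-k|\le2r$, passing through the midpoint of $x$ and $k/n$ shows that it is at most $\min\{2w,2M\}\le w+M$. In every case,

$$|f(x)-f(k/n)|\le w+M\,\mathbf 1_{\{|t-k|>r\}}+M\,\mathbf 1_{\{|t-k|>2r\}} .$$

Multiply by $p_k$, sum over $K$ and use (10). The sum $S=\sum_{k\in K}\big(f(x)-f(k/n)\big)p_k$ then satisfies

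$$|S|\le w+8e^{-r/2}M. \tag{12}$$

On $\mathbb R$ we have $S=f(x)-\overline G_n(f,x)$, which proves Theorem 2. On $[-1,1]$,

$$f(x)-G_n(f,x)=S+\beta f(x),\qquad \beta=\sum_{|k|>n}p_k\le1. \tag{13}$$

If $|k|>n$, then $|t-k|>n(1-|x|)$. So (10) also gives $\beta\le8e^{-n(1-|x|)/2}$, which proves Theorem 1. ∎

## APPENDIX B: PROOF OF PROPOSITION 3

**(i)** The complex zeros of $D$ satisfy $e^u\in\{-1,-\frac12\}$. By (3), $g''$ is therefore holomorphic in the strip $|\operatorname{Im}u|<1$, and it decays exponentially there. The same holds for $\psi(y)=\int_{-1}^1(1-|s|)g''(y+s)\,ds$.

Neither $T_1-T_0$ nor $T_1-T_2$ is an integer. Hence, for $t$ in a small neighborhood of $T_1$, each term $\Psi(t-k)$ with $k\ne0$ stays on one branch of (7). The holomorphic extensions of these terms are uniformly summable on a disc about $T_1$. So $\xi-\Psi$ is analytic near $T_1$.

If $\xi$ were constant, $\Psi$ would be analytic near $T_1$. Its branches $\psi+2|Y_1|$ and $-\psi$ would then agree identically, making $\psi$ constant. This contradicts $\sum_k\psi(t-k)=\ln2$.

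With the kernel $\Psi/c$, the operator on $\mathbb R$ sends $f\equiv1$ to $\xi(nx)/c$. Its uniform error is $\sup_t|1-\xi(t)/c|$, which is positive and independent of $n$. The bound in Theorem 2 tends to $0$ when $\alpha<1$, so it fails for all large $n$.

**(ii)** Let $\Psi_1$ be the function (7) with $\lambda$ replaced by $1$, so that $0.9\,\Psi_1\le\Psi\le\Psi_1$. The difference $\Psi_1-\psi$ equals $2|Y_2|$ on $(T_2,T_0)$, $2|Y_1|$ on $[T_0,T_1)$, and $2|\psi|$ outside $J$. Each of the two inner intervals contains three or four points of $t+\mathbb Z$, and $0.09<2|Y_1|+2|Y_2|<0.1$. Using $\sum_k\psi(t-k)=\ln 2$ and (11) with $r=3.5$, we obtain

$$0.85<0.9(\ln2+0.27)\le\xi(t)\le\ln2+0.4+4.8e^{-1.75}<2 .$$

The modified operator equals $\rho\,G_n(f,x)$, where $\rho=\xi(nx)/c$ lies in $(0,2.4)$. By (13),

$$f(x)-\rho\,G_n(f,x)=S+\beta f(x)+(1-\rho)G_n(f,x).$$

Since $|G_n(f,x)|\le(1-\beta)M$, the last two terms together have absolute value at most

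$$\beta M+1.4(1-\beta)M\le1.4M\le\frac4eM .$$

Combining this with (12) gives (2). ∎
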